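# Agent Envy-Free Pricing with Several Item Types: What Buyer Preselection Can Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study markets with $d$ item types in limited supply, where all copies of a type carry the same non-negative price. We ask how much a seller can gain, under agent envy-freeness, by admitting only some of the buyers. Bilò, Flammini, Monaco and Moscardelli showed that she gains nothing when every item has its own price, and at most a factor of 2 in revenue when $d=1$. We show that, with several types, the two classical objectives behave differently. For social welfare, the gain is at most 10, for all valuations, all supplies and every $d$. More strongly, any feasible allocation can be turned in polynomial time into an agent envy-free outcome for the whole market that keeps a tenth of its welfare. For revenue, the worst-case gain is unbounded: it is $\Omega(\log^* d)$ and $O(\sqrt{\log d})$. The lower bound uses non-monotone valuations, which the model allows. Finally, for $d=1$ we prove that the worst-case gain in welfare is exactly 2, answering a question of Bilò et al.

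## 1. Introduction

A sale is *agent envy-free* if no buyer prefers another buyer's purchase, at its price, to her own. With limited supply this requirement can be costly, since offering a bundle to one customer makes it an option for all the others. Bilò et al. (2022) proposed *buyer preselection* as a remedy: the seller chooses who takes part in the market, and fairness is required only among those chosen.

They obtained two contrasting answers. If every item has its own price, preselection improves neither social welfare nor revenue. If all items are identical and share one price, it can almost double both. Most shops lie between these cases. They stock many products, with many copies of each, and post one price per product. The prices of different bundles are then tied to each other, and excluding buyers may help.

**Example 1.** There are two item types, with three copies each. Buyers 1 and 2 value the bundle $(1,0)$ at 3, buyers 3 and 4 value $(0,1)$ at 3, and buyer 5 values $(2,2)$ at 10. All other values are zero. If buyers 2 and 4 are excluded, prices $(2.5,2.5)$ serve the remaining three, with welfare 16 and revenue 15.

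If everybody is admitted and buyer 5 is served, some type costs less than 3. Its last copy cannot be sold on its own, because two buyers strictly want it. If buyer 5 is not served, the welfare is at most 12. So welfare and revenue are both at most 13.

This raises the following question: *how much can preselection gain when there are many item types, and do the losses caused by the different types accumulate?*

### 1.1 Our Contribution

The *gain of preselection* is the ratio between the best agent envy-free value with preselection and the best value without it. Table 1 summarizes our bounds. Prices are non-negative throughout and, as in Bilò et al. (2022), valuations need not be monotone.

| Market | Objective | Lower bound | Upper bound |
|---|---|---|---|
| one copy per type | both | 1 | 1 (Bilò et al.) |
| one type | revenue | 2 (Bilò et al.) | 2 (Bilò et al.) |
| one type | social welfare | 2 (Bilò et al.) | **2** (Theorem 14) |
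| $d$ types | social welfare | 2 (Bilò et al.) | **10** (Corollary 9) |
| $d$ types | revenue | $\Omega(\log^* d)$ (Theorem 12) | $O(\sqrt{\log d})$ (Theorem 13) |

Table 1: The worst-case gain of preselection under agent envy-freeness.

For social welfare, the losses do not accumulate. Our main result, Theorem 8, compares directly with the unconstrained optimum: every market has an agent envy-free outcome, with one price per type and nobody excluded, whose welfare is at least a tenth of the optimum. The proof is a polynomial time transformation of an arbitrary allocation, so it can be combined with any algorithm for welfare maximization.

The key step, Lemma 7, extracts two sets of bundles from the allocation. On the first, the largest Walrasian prices of the bundles are induced exactly by non-negative prices on the types. The second uses at most half of every supply, which leaves room for rounding. At least one of the two is valuable.

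For revenue, no constant bound exists. Theorem 12 constructs markets, with non-monotone valuations, in which preselection raises the revenue from less than 4 to any prescribed integer. Theorem 13 shows that the gain is always $O(\sqrt{\log d})$, and also $O(\sqrt s)$ if no type has more than $s$ copies. We do not determine the exact growth rate in $d$.

#### 1.1.1 Comparison with Previous Results

The closest work is that of Bilò et al. (2022). Their Theorems 16 and 17 treat individually priced items. The proofs adjust the price of one sold bundle while leaving the others unchanged, which may be impossible when bundles share types. Their Theorem 24 and Claim 25 treat one type, and they leave the upper bound for welfare open. We are not aware of earlier bounds on the gain for several types with multiple copies.

Feldman, Gravin and Lucier (2016) also start from an arbitrary allocation, and keep half of its welfare in a Combinatorial Walrasian Equilibrium. Their buyers may combine several bundles, which is a stronger fairness requirement. However, their prices are attached to bundles, so identical copies may sell at different prices. From them we borrow the idea of starting each bundle at half of its owner's value.

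### 1.2 Related Work

If buyers may envy *any* bundle, item prices cannot guarantee a constant fraction of the optimal welfare, even for two submodular buyers (Feldman, Gravin, & Lucier, 2015). Agent envy-freeness and its variants on social graphs have been studied for one type by Monaco, Sankowski and Zhang (2015) and by Flammini, Mauro and Tonelli (2018, 2019). Areyan Viqueira, Greenwald and Naroditskiy (2017) use one price per type, for a restricted class of valuations, and require envy-freeness only of the winners. Nguyen, Peivandi and Vohra (2016) round fractional allocations by allowing the supplies to be exceeded. Our outcomes respect all supplies.

We use several known techniques. Dummy buyers serve as reserve prices in Guruswami et al. (2005). Dual prices of a linear program with reduced supplies appear in Cheung and Swamy (2008) and in Elbassioni, Fouz and Swamy (2010). Repeatedly fixing the integral variables of a fractional solution goes back to Beck and Fiala (1981); see also Lau, Ravi and Singh (2011).

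## 2. Model and Definitions

### 2.1 Markets

A *market* $\Gamma$ has a set $N$ of $n$ buyers and $d$ item types, with $c_j\ge1$ copies of type $j$. A *bundle* is a vector $a\in\mathbb Z_{\ge0}^d$ with $a\le c$. Buyer $i$ has an arbitrary valuation $v_i$ mapping bundles to non-negative reals, with $v_i(0)=0$. Algorithms access valuations by value queries, and numbers are written in binary.

An *allocation* $\mathbf X=(X_1,\dots,X_n)$ gives a bundle to each buyer. It is *feasible* if $\sum_iX_i\le c$. The buyers with $X_i\ne0$ are its *winners*.

### 2.2 Stable Outcomes

An *outcome* is a feasible allocation $\mathbf X$ together with a price vector $p\in\mathbb R^d_{\ge0}$. Its social welfare is $\mathsf{SW}=\sum_iv_i(X_i)$ and its revenue is $\mathsf{REV}=\sum_ip\cdot X_i$. The *utility* of buyer $i$ is $v_i(X_i)-p\cdot X_i$, so welfare equals total utility plus revenue.

**Definition 1.** *An outcome is **agent envy-free** if, for all buyers $i$ and $k$,*
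$$v_i(X_i)-p\cdot X_i\ \ge\ \max\{0,\ v_i(X_k)-p\cdot X_k\}.$$

### 2.3 The Gain of Preselection

A *submarket* of $\Gamma$ has the same supplies and a subset of the buyers.

**Definition 2.** *For $\mathsf{obj}\in\{\mathsf{SW},\mathsf{REV}\}$, the **gain of preselection** in $\Gamma$ is the largest value of $\mathsf{obj}$ over the agent envy-free outcomes of all submarkets, divided by its largest value over the agent envy-free outcomes of $\Gamma$ (with $0/0=1$). We write $G_{\mathsf{obj}}(d)$ for the supremum of the gain over markets with $d$ types.*

Both functions are non-decreasing in $d$, since one can add a type and give value zero to every bundle containing it.

### 2.4 Assignment Markets

In an *assignment market*, buyers have non-negative values for the objects of a finite set $B$, and each buyer takes at most one object. For $S\subseteq B$, let $F(S)$ be the maximum weight of a matching between the buyers and $S$. We use the following classical facts (Shapley, 1962; Shapley & Shubik, 1971; Leonard, 1983; Gul & Stacchetti, 1999).

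**Theorem 3.** *The function $F$ is monotone and submodular. Moreover, for every $S\subseteq B$, the prices $F(S)-F(S\setminus\{b\})$, $b\in S$, form a Walrasian equilibrium with any maximum weight matching on $S$. That is, every buyer obtains a utility-maximizing choice among the objects of $S$ and the empty choice, and every unmatched object has price zero.*

## 3. Safe Menus

Fix a feasible allocation $\mathbf X$ and let $B$ be its set of winners. For $b\in B$ we write $a^b=X_b$, and call buyer $b$ the *owner* of this bundle. A *menu* is a set $S\subseteq B$. We put $a(S)=\sum_{b\in S}a^b$, so $a(S)\le c$. Let $W(S)$ be the maximum weight of a matching between $N$ and $S$, where the pair $(i,b)$ has weight $v_{ib}=v_i(a^b)$.

We will sell only bundles from a menu, possibly several times each. This is easy when fractional demand can be rounded up.

**Definition 4.** *For $0<z\le1$, a menu $S$ is **$z$-safe** if every $y\in\mathbb R^S_{\ge0}$ with $\sum_{b\in S}y_ba^b\le z\,a(S)$ satisfies $\sum_{b\in S}\lceil y_b\rceil a^b\le c$.*

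**Claim 5.** *A menu $S$ is $z$-safe in each of the following cases:*

*(a) $(1+z)\,a(S)\le c$;*

*(b) for every $b\in S$ there is a type $j$ with $a^b_j>0$ and $a^b_j\ge z\,a_j(S)$.*

*Proof.* In case (a), use $\lceil y_b\rceil\le y_b+1$. In case (b), we have $y_ba^b_j\le z\,a_j(S)\le a^b_j$, so $\lceil y_b\rceil\le1$ for every $b$. $\square$

**Lemma 6.** *Let $S$ be $z$-safe. In polynomial time one can compute:*

*(i) an agent envy-free outcome for $\Gamma$ with welfare at least $z\,W(S)$;*

*(ii) if $(\mathbf X,\bar p)$ is agent envy-free for some submarket, an agent envy-free outcome for $\Gamma$ with revenue at least $\frac z2\,\bar p\cdot a(S)$.*

*Proof.* Fix reserve prices $r\in\mathbb R^d_{\ge0}$. Consider the following linear program in the variables $x_{ib}\ge0$, for $i\in N$ and $b\in S$, where $y_b$ stands for $\sum_ix_{ib}$:
$$\max\sum_{i,b}(v_{ib}-r\cdot a^b)\,x_{ib}\qquad\text{subject to}\qquad\sum_bx_{ib}\le1\ \ (i\in N),\qquad\sum_by_ba^b\le z\,a(S).$$
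Let $x$ be an optimal solution, let $u\ge0$ and $q\ge0$ be optimal multipliers for the two groups of constraints, and set $p=r+q$. By duality:

- $u_i\ge v_{ib}-p\cdot a^b$, with equality whenever $x_{ib}>0$;
- $\sum_bx_{ib}=1$ whenever $u_i>0$;
- $\sum_by_b\,q\cdot a^b=z\,q\cdot a(S)$.

Consider the polytope of all $x'\ge0$ that vanish wherever $x$ does, have row sums at most 1 (exactly 1 if $u_i>0$), and have column sums at most $\lceil y_b\rceil$. It contains $x$, and it is integral by total unimodularity. Each integral point is an allocation, which is feasible because $S$ is safe. At prices $p$ this allocation gives every buyer $i$ utility exactly $u_i$, so it is agent envy-free. Optimizing over the polytope therefore gives an agent envy-free outcome whose welfare, or whose revenue, is at least that of $x$.

For (i), take $r=0$ and note that $z$ times any matching is feasible for the program.

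For (ii), take $r=\bar p/2$, and write $w_b=\bar p\cdot a^b$ and $Q_b=q\cdot a^b$. We claim that every owner $i\in S$ satisfies
$$\sum_bx_{ib}\,w_b/2\ \ge\ w_i/2-Q_i.\tag{1}$$
Assume that the right side is positive, as otherwise there is nothing to prove. Since $v_{ii}\ge w_i$, we get $u_i>0$, so $\sum_bx_{ib}=1$. If $x_{ib}>0$, then
$$v_{ib}-w_b/2-Q_b\ \ge\ v_{ii}-w_i/2-Q_i.$$
Also $v_{ii}-w_i\ge v_{ib}-w_b$, because $i$ does not envy $b$ in $(\mathbf X,\bar p)$. Adding the two inequalities gives $w_b/2-Q_b\ge w_i/2-Q_i$, and (1) follows.

Now sum (1) over $i\in S$. Since $\sum_by_bw_b\ge0$ and $z\le1$, we obtain $\sum_by_bw_b/2\ge z\sum_{b\in S}(w_b/2-Q_b)$. Hence the revenue of $x$ is
$$\sum_by_b\,(w_b/2+Q_b)\ \ge\ z\sum_{b\in S}(w_b/2-Q_b)+z\sum_{b\in S}Q_b\ =\ \frac z2\sum_{b\in S}w_b.\qquad\square$$

## 4. Results for Social Welfare

The prices of Theorem 3 would sell each bundle at most once, so no safety would be needed. The difficulty is that they need not have the form $p\cdot a^b$ with $p\ge0$, and that they change whenever a bundle leaves the menu. The next lemma exploits the fact that they can only increase.

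**Lemma 7.** *Let $F$ be a monotone submodular function on $B$ with $F(\emptyset)=0$, and let $\pi_b(S)=F(S)-F(S\setminus\{b\})$. Given an oracle for $F$, one can compute in polynomial time menus $S$ and $H$ and a vector $p\in\mathbb R_{\ge0}^d$ such that*

*(i) $p\cdot a^b=\pi_b(S)$ for every $b\in S$;*

*(ii) $a(H)\le a(B)/2$;*

*(iii) $\sum_{b\in S}\pi_b(S)+F(H)\ge\frac12\sum_{b\in B}\pi_b(B)$.*

*Proof.* Start with $S=B$ and $H=\emptyset$. In each round, compute an optimal solution $y$ of
$$\max\sum_{b\in S}\pi_b(S)\,y_b\qquad\text{subject to}\qquad\sum_{b\in S}y_ba^b\le\tfrac12a(B)-a(H),\qquad y\in[0,1]^S.\tag{2}$$
If $0<y_b<1$ for all $b\in S$, which includes the case $S=\emptyset$, stop. Otherwise choose $b$ with $y_b\in\{0,1\}$. If $y_b=1$, record $\tau_b=\pi_b(S)$ and add $b$ to $H$. In either case, delete $b$ from $S$. There are at most $|B|$ deletions.

The vector with all entries $1/2$ is feasible in the first round. After a deletion, the remaining coordinates of $y$ are feasible for the new program. So (2) is always feasible, which gives (ii).

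Let $\Phi$ be the optimal value of (2) plus $\sum_{b\in H}\tau_b$. Initially $\Phi\ge\frac12\sum_{b\in B}\pi_b(B)$. When $b$ is deleted, its contribution to the objective is either zero or is recorded as $\tau_b$. By submodularity, the coefficients of the other variables do not decrease. Hence $\Phi$ never decreases.

At the end, the value of (2) is at most $\sum_{b\in S}\pi_b(S)$. For $b\in H$, let $H_b$ consist of $b$ and the elements added to $H$ after it. When $\tau_b$ was recorded, $H_b$ was contained in the current set $S$. Thus $\tau_b\le F(H_b)-F(H_b\setminus\{b\})$. These bounds telescope to $\sum_{b\in H}\tau_b\le F(H)$, proving (iii).

Finally, let $p\ge0$ be optimal multipliers for the supply constraints of the last program, with $p=0$ if $S=\emptyset$. No variable is at either of its bounds, so complementary slackness gives (i). $\square$

We can now prove the main result.

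**Theorem 8.** *Given any market $\Gamma$ and any feasible allocation $\mathbf X$, one can compute in polynomial time an agent envy-free outcome for $\Gamma$ with welfare at least $\mathsf{SW}(\mathbf X)/10$.*

*Proof.* Let $w_b=v_b(a^b)$ for $b\in B$. Form an assignment market with object set $B$. It contains every buyer $i\in N$, with values $v_{ib}$. For each $b\in B$ it also contains a dummy buyer, who values $b$ at $w_b/2$ and all other objects at zero. Let $F$ be its matching function.

Any optimal matching on $B\setminus\{b\}$ can be improved by $w_b/2$ using the dummy of $b$, so $\pi_b(B)\ge w_b/2$. Lemma 7 therefore returns $S$, $H$ and $p$ with
$$\sum_{b\in S}\pi_b(S)+F(H)\ \ge\ \mathsf{SW}(\mathbf X)/4.\tag{3}$$

*The first outcome.* Take a maximum weight matching on $S$, give every real buyer the bundle matched to her, if any, and post the prices $p$. Each $b\in S$ is used at most once, so the allocation is feasible. By Lemma 7(i) and Theorem 3, the outcome $o_1$ is agent envy-free.

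If $b\in S$ goes to a real buyer, it contributes $\pi_b(S)$ to the revenue. Otherwise it is unmatched or matched to a dummy, so $\pi_b(S)\le w_b/2$. In that case its owner has utility at least $w_b-\pi_b(S)\ge\pi_b(S)$. Distinct elements of $S$ have distinct owners, and all utilities are non-negative. Hence
$$\mathsf{SW}(o_1)\ \ge\ \sum_{b\in S}\pi_b(S).$$

*The second outcome.* By Lemma 7(ii) and Claim 5(a), the menu $H$ is 1-safe. Lemma 6(i) gives an agent envy-free outcome $o_2$ with $\mathsf{SW}(o_2)\ge W(H)$. Matching each bundle to its owner shows that $W(H)\ge\sum_{b\in H}w_b$. Therefore
$$F(H)\ \le\ W(H)+\tfrac12\sum_{b\in H}w_b\ \le\ \tfrac32\,\mathsf{SW}(o_2).$$

By (3), $\mathsf{SW}(o_1)+\frac32\mathsf{SW}(o_2)\ge\mathsf{SW}(\mathbf X)/4$. The better outcome has welfare at least $\mathsf{SW}(\mathbf X)/10$. $\square$

Every outcome of a submarket gives a feasible allocation of $\Gamma$, so we obtain the following.

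**Corollary 9.** *For every $d$, $G_{\mathsf{SW}}(d)\le10$. Moreover, for any class of markets, an $\alpha$-approximation algorithm for unconstrained welfare maximization yields a $10\alpha$-approximation algorithm for agent envy-free welfare maximization, with or without preselection.*

## 5. Results for Revenue

In the proof of Theorem 8, the numbers $\tau_b$ are prices from different menus. Their sum certifies welfare, but the seller may be unable to collect it. We now show that this obstacle is real.

### 5.1 The Gain Is Unbounded

We arrange bundles in a forest with $h$ levels, each of which can yield revenue 1. We then add groups of identical buyers, called *herds*, who pay little in any agent envy-free outcome. If the seller serves both a node and one of its descendants, some herd crowds under a few children of that node. If this happens too often in one level, a type runs out.

**The forest.** Fix $h\ge2$ and let $D_h=1$. For $\ell=h-1,\dots,1$, define
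$$\mu_\ell=D_{\ell+1}+2,\qquad K_\ell=4h^4\mu_\ell,\qquad Z_\ell=h^2\,2^{K_\ell}\mu_\ell,\qquad D_\ell=K_\ell Z_\ell.$$
Thus $D_1>D_2>\dots>D_h$. Level 1 consists of $h$ roots. Every node of level $\ell<h$ has $D_\ell$ children, numbered from 0 to $D_\ell-1$. All nodes of a level have the same *weight* $w_f$, and each level has total weight 1.

**Types and bundles.** Every node $f$ has a bundle $a^f$. There is a type 0, with $a^f_0=w_f$.

For each $\ell<h$, there is a *type of level $\ell$* for every set $J$ of nodes of level $\ell+1$ whose parents are pairwise distinct and have total weight $1/h$. We say that $J$ *marks* these parents, the nodes of $J$, and all descendants of the nodes of $J$. We set
$$a^f_J=\begin{cases}0&\text{if the level of $f$ is less than $\ell$,}\\ w_f\,(1+1/D_\ell)&\text{if $J$ marks $f$,}\\ w_f/D_\ell&\text{otherwise.}\end{cases}$$
The supply is $c=\sum_fa^f$. For a type $J$ of level $\ell$, this gives
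$$c_J=\frac1h+\frac{h-\ell}{hD_\ell}+\frac{h-\ell+1}{D_\ell}\ <\ \frac1h+\frac{2h}{D_\ell}.\tag{4}$$
Multiplying all quantities by a common denominator makes them integers and merely rescales the prices, so we keep the fractional notation. Distinct nodes have distinct bundles: type 0 separates the levels, and for two nodes of the same level some type marks only one of them.

**Buyers.** Every node $f$ has a *resident*, who values $a^f$ at $w_f$ and all other bundles at zero.

Next, fix a node $b$ of level $\ell<h$, a level $k>\ell$ and an index $t\in\{1,\dots,K_\ell\}$. We omit the subscript $\ell$ when it is clear, and put $V_t=2^t\mu$. Let $L(b,k)$ be the set of descendants of $b$ at level $k$. For $f\in L(b,k)$, let $x(f)$ be the number of the child of $b$ on the path to $f$. Define
$$\nu_t(x)=\begin{cases}2V_t&\text{if }x<(t-1)Z,\\ V_t\,(t+1-x/Z)&\text{if }(t-1)Z\le x<tZ,\\ 0&\text{if }x\ge tZ.\end{cases}$$
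Each member of the *herd* $(b,k,t)$ values $a^f$ at $w_f\,\nu_t(x(f))$ for $f\in L(b,k)$, and all other bundles at zero. The herd has
$$\frac{w_b}{w_f}\cdot\frac1{h^2V_t}$$
members, where $f$ is any node of level $k$. This is an integer, since $h^2V_t$ divides $D_\ell$ and $D_\ell$ divides $w_b/w_f$.

Call this market $\Gamma_h$. For the next two lemmas, fix an agent envy-free outcome of $\Gamma_h$ with prices $p$, and let $\delta_f=p\cdot a^f/w_f$ be the price of $a^f$ per unit of weight. A buyer who holds a bundle of value zero pays nothing.

**Lemma 10.** *The herds pay less than 2 in total.*

*Proof.* Fix $b$ and $k$, and suppose that some herd $(b,k,t)$ has a member who pays a positive amount. Let $s$ be the smallest such index, and let such a member of herd $s$ hold $a^g$. Then $g\in L(b,k)$, $x(g)<sZ$ and $\delta_g\le2V_s$.

We claim that every paying member of a herd $t\ge s$ holds a bundle $a^f$ with $\delta_f\le2V_s$. For $t=s$, this holds because her utility is non-negative. For $t>s$, we have $\nu_t(x(g))=2V_t$, which is the maximum of $\nu_t$. She does not envy the holder of $a^g$, so $\delta_f\le\delta_g$.

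The herds attached to $(b,k)$ therefore pay at most
$$\sum_{t\ge s}\frac{w_b}{h^2V_t}\cdot2V_s\ \le\ \frac{4w_b}{h^2}.$$
Summing over the nodes of level $\ell$ and over the pairs $\ell<k$ gives at most $\binom h2\cdot4/h^2<2$. $\square$

A node $f$ is *served* if its resident holds $a^f$, in which case $\delta_f\le1$. A served node is *crowded* if it has a served proper descendant.

**Lemma 11.** *In every level, the crowded nodes have total weight less than $1/h$.*

*Proof.* Let $b$ be a crowded node of level $\ell$, and let $g\in L(b,k)$ be served. We first show that
$$\delta_f\le\mu_\ell\qquad\text{for every }f\in L(b,k).\tag{5}$$
A type of level at most $\ell$ that marks $f$ also marks $b$. Hence these types, together with type 0, contribute at most $\delta_b\le1$ to $\delta_f$.

A type $J$ of level $\ell'$, with $\ell<\ell'\le k$, contributes at most $p_J(1+1/D_{\ell'})$ to $\delta_f$ and at least $p_J/D_{\ell'}$ to $\delta_g$. Together, these types contribute at most $(D_{\ell+1}+1)\,\delta_g\le D_{\ell+1}+1$ to $\delta_f$. Types of level greater than $k$ contribute nothing. This proves (5).

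Among the nodes of $L(b,k)$ whose bundle is held by some buyer, choose $f_0$ minimizing $x_0=x(f_0)$. Let $t$ satisfy $(t-1)Z\le x_0<tZ$. Since $\nu_t(x_0)>V_t>\mu$, the bundle $a^{f_0}$ offers positive utility to the herd $(b,k,t)$. So each of its members holds a bundle $a^f$ with $f\in L(b,k)$ and $x_0\le x(f)<tZ$. She does not envy the holder of $a^{f_0}$, so
$$\frac{V_t}Z\,\bigl(x(f)-x_0\bigr)=\nu_t(x_0)-\nu_t(x(f))\ \le\ \delta_{f_0}-\delta_f\ \le\ \mu.$$
Thus the herd's bundles come from the subtrees of at most $\mu Z/V_t+1\le2\mu Z/V_t$ children of $b$. Counted with multiplicity, these bundles have total weight $w_b/(h^2V_t)$. So there is a child $\gamma(b)$ from whose subtree the herd holds weight at least
$$\frac{w_b}{2h^2\mu Z}=\frac{K\,w_b}{2h^2\mu D_\ell}=\frac{2h^2w_b}{D_\ell}.$$

Suppose that level $\ell$ contains crowded nodes of total weight at least $1/h$. The number of nodes in the level is a multiple of $h$, so we can choose a set $R$ of crowded nodes of weight exactly $1/h$. Consider the type $J=\{\gamma(b):b\in R\}$. It marks every $b\in R$ and the whole subtree of each $\gamma(b)$. The residents of $R$ and the herds found above therefore consume at least
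$$\sum_{b\in R}\Bigl(w_b+\frac{2h^2w_b}{D_\ell}\Bigr)=\frac1h+\frac{2h}{D_\ell}$$
units of it. This contradicts (4). $\square$

**Theorem 12.** *For every $h\ge2$, the gain of preselection for revenue in the market $\Gamma_h$, whose valuations are not monotone, exceeds $h/4$. Consequently, $G_{\mathsf{REV}}(d)=\Omega(\log^*d)$.*

*Proof.* Admit only the residents, price type 0 at 1, and price all other types at 0. Giving each resident her own bundle is feasible and agent envy-free, and it raises revenue $h$.

Now consider any agent envy-free outcome of the whole market. Among the served nodes that are not crowded, none is an ancestor of another, so their total weight is at most 1. By Lemma 11, the crowded nodes have total weight less than 1. The residents thus pay less than 2. By Lemma 10, the total revenue is less than 4.

It remains to count types. We have $D_\ell\le2^{\max\{h,D_{\ell+1}\}^{O(1)}}$, so $\log^*D_1=O(h)$. The forest has at most $h^2D_1^h$ nodes, and every type other than 0 is a set of nodes. Hence the number $d_h$ of types satisfies $\log^*d_h=O(h)$. The claim follows because $G_{\mathsf{REV}}$ is non-decreasing. $\square$

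### 5.2 An Upper Bound

We now show that any outcome has a safe menu carrying a constant share of its revenue. We use a random half of the bundles as a test set. For each type, either the test set uses enough of it to leave room for the other half, or every bundle using much of it satisfies the condition of Claim 5(b).

**Theorem 13.** *In a market with $d$ types and at most $s$ copies of each type, the gain of preselection for revenue is at most $\min\{72\sqrt{\ln(4d)},\ 24\sqrt s\}$.*

*Proof.* Let $(\mathbf X,\bar p)$ be agent envy-free for some submarket, and use the notation of Section 3. Write $w(S)=\bar p\cdot a(S)$, so that the revenue is $w(B)$. Let $z$ be either $1/(6\sqrt{\ln(4d)})$ or $1/(2\sqrt s)$. In both cases $z\le1/2$. By Lemma 6(ii), it suffices to find a $z$-safe menu $S$ with $w(S)\ge w(B)/6$, since the gain is then at most $12/z$.

Let $T$ be a uniformly random subset of $B$. Call $b\in B$ *exposed* if some type $j$ satisfies $a^b_j>0$ and $a^b_j\ge z\,a_j(T\cup\{b\})$. Let $C$ be the set of exposed elements of $T$, and let $U$ be the set of unexposed elements of $B\setminus T$.

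Whether $b$ is exposed is independent of whether $b\in T$. Hence $\Pr[b\in C]+\Pr[b\in U]=1/2$, and we can fix $T$ with
$$w(C)+w(U)\ \ge\ w(B)/2.$$
By Claim 5(b), $C$ is $z$-safe. We will split $U$ into two $z$-safe menus, so that one of the three menus is as required.

Call a type $j$ *light* if $a_j(T)<zc_j$. If $j$ is not light, then $a_j(U)\le(1-z)c_j$, so $(1+z)\,a_j(U)\le c_j$. If $j$ is light and $b\in U$, then $a^b_j\le z\,(zc_j+a^b_j)$ because $b$ is not exposed. Therefore
$$a^b_j\le2z^2c_j.\tag{6}$$

If $z=1/(2\sqrt s)$, then (6) and integrality give $a^b_j=0$. In this case $U$ itself is $z$-safe by Claim 5(a).

If $z=1/(6\sqrt{\ln(4d)})$, assign each element of $U$ independently and uniformly to $U_1$ or $U_2$. For a light type $j$, (6) gives $\sum_{b\in U}(a^b_j)^2\le2z^2c_j^2$. By the inequality of Hoeffding (1963),
$$\Pr\Bigl[\,\bigl|a_j(U_1)-\tfrac12a_j(U)\bigr|\ge\tfrac{c_j}6\Bigr]\ \le\ 2e^{-1/(36z^2)}\ =\ \frac1{2d}.$$
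By the union bound, some partition satisfies $a_j(U_1),a_j(U_2)\le2c_j/3$ for every light $j$. Since $1+z\le3/2$, both parts are $z$-safe by Claim 5(a). $\square$

## 6. The Multi-Unit Case

For one type, the argument for rounding a fractional knapsack solution gives the exact answer. This settles the welfare question left open by Bilò et al. (2022).

**Theorem 14.** *If $d=1$, any feasible allocation $\mathbf X$ can be turned in polynomial time into an agent envy-free outcome with welfare at least $\mathsf{SW}(\mathbf X)/2$. Consequently, $G_{\mathsf{SW}}(1)=2$.*

*Proof.* Let $m$ be the supply, and let $\mathcal K$ consist of 0 and the bundle sizes used by $\mathbf X$. For a price $p\ge0$, let $u_i(p)=\max_{k\in\mathcal K}(v_i(k)-pk)$. Let $k_i^-(p)$ and $k_i^+(p)$ be the smallest and the largest maximizer. For every $p\ge0$,
$$\mathsf{SW}(\mathbf X)\ \le\ \sum_iu_i(p)+pm.\tag{7}$$
Any feasible allocation that gives every buyer a maximizer is agent envy-free at price $p$.

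The function $\sum_ik_i^-(p)$ is a non-increasing, right-continuous step function. It has polynomially many breakpoints and vanishes for large $p$. Let $p$ be the least price at which it is at most $m$. If $p=0$, give each buyer $k_i^-(0)$ items. By (7), no welfare is lost.

If $p>0$, then $k_i^+(p)=k_i^-(p-\varepsilon)$ for all small $\varepsilon>0$, so $\sum_ik_i^+(p)>m$. Start from the allocation $(k_i^-(p))_{i\in N}$ and move the buyers to $k_i^+(p)$ one at a time. Stop just before the first move that would exceed the supply. Let $i$ be the buyer of that move, and let $k=k_i^+(p)\ge1$.

The current allocation sells more than $m-k$ items, and $pk\le v_i(k)$. By (7), its welfare is at least $\mathsf{SW}(\mathbf X)-v_i(k)$.

Alternatively, sell a single bundle of size $k$ to a buyer who values it most, at a total price equal to her value. This outcome is agent envy-free and has welfare at least $v_i(k)$. One of the two outcomes has welfare at least $\mathsf{SW}(\mathbf X)/2$.

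For the lower bound, Claim 25 of Bilò et al. (2022) gives, for every $\varepsilon>0$, a market with one type whose gain in welfare is at least $2-\varepsilon$. $\square$

## 7. Final Remarks and Future Work

Theorem 8 shows that agent envy-freeness and a single price per product together cost only a constant factor in welfare, whatever the valuations. By Theorem 12, the seller's incentive to exclude buyers can nevertheless be arbitrarily large.

Three problems remain open. The first is the exact value of $\sup_dG_{\mathsf{SW}}(d)$, which lies between 2 and 10. The second is the growth of $G_{\mathsf{REV}}(d)$, for which our bounds are far apart. The third is whether the gain in revenue is bounded for monotone valuations. Our upper bounds cover that case, but the proof of Theorem 12 does not: a seller facing monotone buyers can also change the price of a bundle by adding leftover items to it.

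## References

Areyan Viqueira, E., Greenwald, A., & Naroditskiy, V. (2017). On approximate welfare- and revenue-maximizing equilibria for size-interchangeable bidders. arXiv:1708.03097.

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1), 1–8.

Bilò, V., Flammini, M., Monaco, G., & Moscardelli, L. (2022). Pricing problems with buyer preselection. *Journal of Artificial Intelligence Research*, 74, 1791–1822.

Cheung, M., & Swamy, C. (2008). Approximation algorithms for single-minded envy-free profit-maximization problems with limited supply. In *Proceedings of FOCS*, pp. 35–44.

Elbassioni, K., Fouz, M., & Swamy, C. (2010). Approximation algorithms for non-single-minded profit-maximization problems with limited supply. In *Proceedings of WINE*, pp. 462–472.

Feldman, M., Gravin, N., & Lucier, B. (2015). On welfare approximation and stable pricing. arXiv:1511.02399.

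Feldman, M., Gravin, N., & Lucier, B. (2016). Combinatorial Walrasian equilibrium. *SIAM Journal on Computing*, 45(1), 29–48.

Flammini, M., Mauro, M., & Tonelli, M. (2018). On fair price discrimination in multi-unit markets. In *Proceedings of IJCAI*, pp. 247–253.

Flammini, M., Mauro, M., & Tonelli, M. (2019). On social envy-freeness in multi-unit markets. *Artificial Intelligence*, 269, 1–26.

Gul, F., & Stacchetti, E. (1999). Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87, 95–124.

Guruswami, V., Hartline, J. D., Karlin, A. R., Kempe, D., Kenyon, C., & McSherry, F. (2005). On profit-maximizing envy-free pricing. In *Proceedings of SODA*, pp. 1164–1173.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Lau, L. C., Ravi, R., & Singh, M. (2011). *Iterative Methods in Combinatorial Optimization*. Cambridge University Press.

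Leonard, H. B. (1983). Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91(3), 461–479.

Monaco, G., Sankowski, P., & Zhang, Q. (2015). Revenue maximization envy-free pricing for homogeneous resources. In *Proceedings of IJCAI*, pp. 90–96.

Nguyen, T., Peivandi, A., & Vohra, R. (2016). Assignment problems with complementarities. *Journal of Economic Theory*, 165, 209–241.

Shapley, L. S. (1962). Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 9, 45–48.

Shapley, L. S., & Shubik, M. (1971). The assignment game I: The core. *International Journal of Game Theory*, 1, 111–130.
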